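\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\calX}{\mathcal X}
\newcommand{\Xd}{\calX^{\mathrm d}}
\newcommand{\Ed}{E^{\mathrm d}}
\newcommand{\Ad}{\calA^{\mathrm d}}
\newcommand{\tX}{\widetilde{\calX}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tA}{\widetilde{\calA}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
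\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Dual companions by transposition: a short proof of improved regularity of Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex optimal control problems constrained by $\calA x-\calB u=b$, where $\calA$ maps a Banach space $\calX$ isomorphically onto the dual of a reflexive Banach space $\calP$. Suppose that the state cost is $f\circ E$, with a continuous dense embedding $E$ of $\calX$ into a reflexive Banach space $\calH$ and a Fr\'echet differentiable function $f$. Preuster and Schaller proved that the multiplier then belongs to a dense subspace of $\calP$, the dual companion, on which the adjoint operator acts as an isomorphism onto $\calH'$. We give a shorter proof that uses bounded operators only and does not require $\calH$ to be reflexive. A change of test variable shows that the dual companion is the range of $(E\calA^{-1})'$. Its properties then follow from one norm estimate and the Hahn--Banach theorem. For $C_0$-semigroups on Hilbert spaces, with the final state and either the trajectory or its time integral observed, the same formula reduces the identification of the dual companion to Fubini's theorem.
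\end{abstract}

\section{Introduction}
Many optimal control problems for linear differential equations fit into the scheme
\begin{equation}\label{eq:OCP}
\min_{(x,u)\in\calX\times\calU}\ J(x)+\tfrac\alpha2\|u\|_\calU^2+\theta(u)\quad\mathrm{s.t.}\quad\calA x-\calB u=b,
\end{equation}
cf.\ \cite{HPUU,Schiela,Troeltzsch}. Here, $\calA:\calX\to\calP'$ is an isomorphism of Banach spaces, $\calP$ is reflexive, $\calU$ is a Hilbert space, $\alpha>0$, the costs $J$ and $\theta$ are convex, and $J$ is differentiable; see Subsection~\ref{subsec:setting} for the precise setting. The multiplier at the optimal state $x^*$ solves $\calA'p=-DJ(x^*)$ in $\calX'$. By itself, this equation gives no more than $p\in\calP$. For an evolution equation, that is too little to speak of a terminal value of the multiplier.

For parabolic equations, Schiela \cite{Schiela} recovered the missing regularity from the regularity of the cost. Preuster and Schaller \cite{PS} recently turned this into a general theorem. They assume that $J=f\circ E$, where $E$ embeds $\calX$ continuously and densely into a reflexive Banach space $\calH$ and $f$ is Fr\'echet differentiable. They construct a Banach space $\Xd$, a dense embedding $\Ed:\Xd\to\calP$ and an isomorphism $\Ad:\Xd\to\calH'$, together called the \emph{dual companion}. Their main result \cite[Prop.~4.2, Thm.~4.3]{PS} replaces the adjoint equation by $p=\Ed\lambda$ and $\Ad\lambda=-Df(Ex^*)$.

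Their proof, the only one of the general statement known to us, works with an unbounded realization $\calA_E$ of $\calA$ in $\calH$. This operator is shown to be closed, and the domain of its adjoint is characterized. Completeness of $\Xd$ is then taken from the closedness of adjoints, density from a theorem on closed operators between reflexive spaces \cite[Thm.~III.5.29]{Kato}, and continuity of $(\Ad)^{-1}$ from the bounded inverse theorem. The application to semigroups also needs a Green identity for mild solutions, which is proved by approximation with classical solutions, and a cut-off construction for the density of $E$.

\smallskip
\noindent\textbf{Contribution and outline.} We start from the bounded operator
\[
G\coloneqq(E\calA^{-1})':\calH'\to\calP
\]
and read off the whole theorem from the fact that $\calA'p=E'\eta$ means $p=G\eta$. This removes all the steps just listed, as well as the reflexivity of $\calH$.

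The tools are classical. Testing an equation with solutions of its dual problem is the method of transposition \cite{LM}. Adjoints of solution operators are the usual way to express reduced gradients \cite{HPUU,Troeltzsch}; see \cite[Sec.~2]{CS} for a closely related composition of a control, a solution and an observation operator. Carrying a norm over to the range of an operator is standard as well \cite{FW}. Our Lemma~\ref{lem:transposition} is an elementary counterpart of the rule that inversion commutes with taking adjoints \cite[Thm.~III.5.30]{Kato}, which we do not use. Finally, the formula $(\Ad)^{-1}=(\calA')^{-1}E'$ occurs in \cite{PS} itself, at the end of the proof of Proposition~4.2. Our contribution is the observation that, if this formula comes first, the theory of closed operators and the approximation arguments can be dropped.

Section~\ref{sec:example} shows the argument for a scalar ODE, and Section~\ref{sec:setting} provides the setting and the standard optimality system. Section~\ref{sec:balancing} proves the main result, Theorem~\ref{thm:main}, and derives the representation and duality results of \cite{PS} from the same formula. Section~\ref{sec:applications} treats semigroups on Hilbert spaces, and Section~\ref{sec:conclusion} gives a summary.

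\section{A motivating example: optimal control of an integrator}\label{sec:example}
Consider $\dot x=u$, $x(0)=x_0$ on $(0,T)$ with $J(x)=\frac12\|x-x_d\|^2_{L^2(0,T)}$ and $x_d\in L^2(0,T)$. We take $\calX=H^1(0,T)$, $\calP=\calP'=L^2(0,T)\times\R$ and $\calA x=(\dot x,x(0))$. With $\eta\coloneqq x_d-x^*$, the adjoint equation for $p=(\lambda,\lambda_0)$ reads
\[
\int_0^T\lambda\dot h\dd t+\lambda_0h(0)=\int_0^T\eta h\dd t\qquad\text{for all }h\in H^1(0,T).
\]
We describe the test function by its data $(g,\xi)=\calA h$, i.e., $h(t)=\xi+\int_0^tg(s)\dd s$. After exchanging the order of integration, the equation becomes
\[
\int_0^T\lambda g\dd s+\lambda_0\xi=\int_0^T\Big(\int_s^T\eta\dd t\Big)g(s)\dd s+\Big(\int_0^T\eta\dd t\Big)\xi .
\]
Since $g$ and $\xi$ are arbitrary, $\lambda(s)=\int_s^T\eta\dd t$ and $\lambda_0=\lambda(0)$. Thus, one substitution yields the regularity $\lambda\in H^1(0,T)$, the backward equation $-\dot\lambda=\eta$ and the terminal condition $\lambda(T)=0$. The map $\eta\mapsto(\lambda,\lambda(0))$ is the operator $G$ for the inclusion $E:H^1(0,T)\to L^2(0,T)$.

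\section{Problem setting and optimality conditions}\label{sec:setting}
This section states the assumptions on \eqref{eq:OCP}, which are those of \cite[Sec.~3]{PS}, and recalls where the multiplier comes from.

\subsection{Abstract setting}\label{subsec:setting}
All spaces are real. We write $L(Y,Z)$ for the bounded linear operators from $Y$ to $Z$, and a prime marks dual spaces and Banach space adjoints. An isomorphism is a bounded linear bijection with bounded inverse. We use the Hahn--Banach theorem in two forms: the dual of a normed space separates its points, and a subspace is dense if the only bounded linear functional vanishing on it is zero.

Throughout, $\calX$ is a Banach space, $\calP=\calP''$ is a reflexive Banach space and $\calU=\calU'$ is a Hilbert space. We assume that
\begin{enumerate}[label=(\roman*)]
\item $\calA\in L(\calX,\calP')$ is an isomorphism, $\calB\in L(\calU,\calP')$ and $b\in\calP'$,
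\item $J:\calX\to\R$ is convex and Fr\'echet differentiable, and $\alpha>0$,
\item $\theta:\calU\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\end{enumerate}
For $w\in\calU$, the unique minimizer of $\theta+\frac\alpha2\|\cdot-w\|_\calU^2$ is denoted by $\prox_{\theta/\alpha}(w)$.

\subsection{The optimality system}
The next result is standard, cf.\ \cite[Thm.~3.1]{PS}. We include the classical argument by variational inequalities \cite[Ch.~II]{ET} for completeness. The proofs in Section~\ref{sec:balancing} do not depend on it.

\begin{prpstn}\label{prop:optsys}
Problem \eqref{eq:OCP} has exactly one solution. A pair $(x^*,u^*)\in\calX\times\calU$ is this solution if and only if there is $p\in\calP$, necessarily unique, with
\begin{equation}\label{eq:optsys}
\calA x^*-\calB u^*=b,\qquad \calA'p=-DJ(x^*),\qquad u^*=\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'p\big).
\end{equation}
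\end{prpstn}
\begin{proof}
For a given control $u$, the first two equations have the unique solutions $x(u)=\calA^{-1}(\calB u+b)$ and $p(u)=-(\calA^{-1})'DJ(x(u))$. The function $k(u)\coloneqq J(x(u))+\frac\alpha2\|u\|_\calU^2$ is convex with gradient $\alpha u-\calB'p(u)$. The reduced cost $k+\theta$ is proper, lower semicontinuous and strictly convex. It is also coercive, since $J(x(\cdot))+\theta$ has a continuous affine minorant. On a Hilbert space, such a function has exactly one minimizer \cite[Ch.~II, Prop.~1.2]{ET}.

For any convex differentiable $\kappa:\calU\to\R$, a point $u$ minimizes $\kappa+\theta$ if and only if
\[
\theta(u)\le\theta(v)+\langle\nabla\kappa(u),v-u\rangle_\calU\qquad\text{for all }v\in\calU .
\]
For necessity, compare $u$ with $u+t(v-u)$, use the convexity of $\theta$ and let $t\downarrow0$. Sufficiency follows from the convexity of $\kappa$. This condition involves $\kappa$ only through $\nabla\kappa(u)$, and the functions $k$ and $\frac\alpha2\|\cdot-\frac1\alpha\calB'p(u)\|_\calU^2$ have the same gradient at $u$. Hence, $u$ minimizes $k+\theta$ if and only if $u=\prox_{\theta/\alpha}(\frac1\alpha\calB'p(u))$.
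\end{proof}

\section{Balancing regularity via transposition}\label{sec:balancing}
Let $\calH$ be a Banach space, not necessarily reflexive, and let $E\in L(\calX,\calH)$. Since $\calP''=\calP$, the adjoint of $E\calA^{-1}\in L(\calP',\calH)$ is an operator $G\in L(\calH',\calP)$. Inserting $z=\calA x$ into its defining relation $\langle z,G\eta\rangle_{\calP',\calP}=\langle\eta,E\calA^{-1}z\rangle_{\calH',\calH}$ gives
\begin{equation}\label{eq:G}
\langle\calA x,G\eta\rangle_{\calP',\calP}=\langle\eta,Ex\rangle_{\calH',\calH}\qquad\text{for all }x\in\calX,\ \eta\in\calH'.
\end{equation}

\begin{lmm}[Transposition]\label{lem:transposition}
For $p\in\calP$ and $\eta\in\calH'$, we have $\calA'p=E'\eta$ if and only if $p=G\eta$.
\end{lmm}
\begin{proof}
By \eqref{eq:G}, the value of $\calA'p-E'\eta$ at $x\in\calX$ is $\langle\calA x,p-G\eta\rangle_{\calP',\calP}$, and $\calA x$ runs through all of $\calP'$.
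\end{proof}

If $E$ is injective with dense range, the \emph{dual companion} $(\Xd,\Ed,\Ad)$ of $(\calX,E,\calA)$ is defined as follows \cite[Prop.~4.2]{PS}. The space $\Xd$ consists of those $p\in\calP$ for which $\calA'p=E'\eta$ with some $\eta\in\calH'$. This $\eta$ is unique, as it is prescribed on the dense set $E(\calX)$. One sets
\[
\Ad p\coloneqq\eta,\qquad \Ed p\coloneqq p\in\calP,\qquad \|p\|_{\Xd}^2\coloneqq\|p\|_\calP^2+\|\Ad p\|_{\calH'}^2 .
\]
In \cite{PS}, the operator $\Ad$ is also written as the adjoint of $\calA_E:Ex\mapsto\calA x$. This is the same definition: the relation $\langle\calA x,p\rangle=\langle\eta,Ex\rangle$ for all $x\in\calX$, which defines $\calA_E'p=\eta$, is the equation $\calA'p=E'\eta$ written out.

We now prove the main result. It contains all assertions of \cite[Prop.~4.2, Thm.~4.3]{PS}.

\begin{thrm}\label{thm:main}
In the setting of Subsection~\textup{\ref{subsec:setting}}, let $\calH$ be a Banach space and let $E\in L(\calX,\calH)$ be injective with dense range.
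\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Ad:\Xd\to\calH'$ is an isomorphism with inverse $G$, and $\calA'\Ed=E'\Ad$.
\item $\Xd$ is a Banach space, and it is a Hilbert space if $\calH$ and $\calP$ are.
\item $\Ed:\Xd\to\calP$ is a continuous injection with dense range.
\item Let $J=f\circ E$ with a Fr\'echet differentiable $f:\calH\to\R$. Then $(x^*,u^*,p)\in\calX\times\calU\times\calP$ solves \eqref{eq:optsys} if and only if $p=\Ed\lambda$ for a unique $\lambda\in\Xd$ and
\begin{equation}\label{eq:balanced}
\left\{
\begin{aligned}
\calA x^*-\calB u^*&=b&&\textup{in }\calP',\\
\Ad\lambda&=-Df(Ex^*)&&\textup{in }\calH',\\
u^*&=\prox_{\theta/\alpha}\big(\tfrac1\alpha\calB'\Ed\lambda\big)&&\textup{in }\calU .
\end{aligned}\right.
\end{equation}
\end{enumerate}
\end{thrm}
\begin{proof}
By the definition of $\Ad$ and Lemma~\ref{lem:transposition}, all $p\in\calP$ and $\eta\in\calH'$ satisfy
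\begin{equation}\label{eq:key}
p\in\Xd\text{ and }\Ad p=\eta\quad\Longleftrightarrow\quad\calA'p=E'\eta\quad\Longleftrightarrow\quad p=G\eta .
\end{equation}
Thus, $\calA'\Ed=E'\Ad$, and $\Ad$ is a linear bijection with inverse $G$. Inserting $p=G\Ad p$ into the definition of the norm gives
\[
\|\Ad p\|_{\calH'}^2\le\|p\|_{\Xd}^2\le\big(1+\|G\|^2\big)\|\Ad p\|_{\calH'}^2,\qquad p\in\Xd .
\]
This proves (i), and $\Xd$ is complete because $\calH'$ is. If $\calP$ and $\calH$ are Hilbert spaces, its norm comes from the inner product $\langle p,q\rangle_\calP+\langle\Ad p,\Ad q\rangle_{\calH'}$, which proves (ii).

The inclusion $\Ed$ is injective and has norm at most one. Every element of $\calP'$ has the form $\calA x$. If it vanishes on $\Xd=G(\calH')$, then $Ex=0$ by \eqref{eq:G}, and so $x=0$. Hence, $\Xd$ is dense in $\calP$, which proves (iii).

Finally, $DJ(x^*)=E'Df(Ex^*)$ by the chain rule. The adjoint equation in \eqref{eq:optsys} is therefore the middle statement of \eqref{eq:key} with $\eta=-Df(Ex^*)$. The left statement is the second line of \eqref{eq:balanced} with $\lambda=p$, and the other two equations of the two systems coincide. This proves (iv).
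\end{proof}

To identify a dual companion in a concrete problem, it thus suffices to compute $G$. Parts (i) and (iii) of the next result recover \cite[Prop.~4.4]{PS}. Part (ii) shows that the computation can also settle the density of $E$.

\begin{prpstn}[Representations]\label{prop:rep}
Let $E\in L(\calX,\calH)$ be injective. Consider a Banach space $\tX$, a linear map $\tE:\tX\to\calP$ and an isomorphism $\tA:\tX\to\calH'$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The identity $\calA'\tE=E'\tA$ is equivalent to
\begin{equation}\label{eq:factor}
G=\tE\tA^{-1}.
\end{equation}
\item If \eqref{eq:factor} holds and $\tE$ is injective, then $E$ has dense range.
\item If $E$ has dense range, then \eqref{eq:factor} holds if and only if $\tE=\Ed R$ and $\tA=\Ad R$ for an isomorphism $R:\tX\to\Xd$. In that case, $R=(\Ad)^{-1}\tA$, and $\tE$ is a continuous injection with range $\Xd$.
\end{enumerate}
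\end{prpstn}
\begin{proof}
For (i), apply Lemma~\ref{lem:transposition} to $p=\tE y$ and $\eta=\tA y$ with $y\in\tX$. In (ii), $G$ is injective. If $\eta\in\calH'$ vanishes on $E(\calX)$, then $G\eta=0$ by \eqref{eq:G}, and hence $\eta=0$. In (iii), the only solution of $\tA=\Ad R$ is the isomorphism $R=(\Ad)^{-1}\tA$. It satisfies $\Ed R=G\tA$, which equals $\tE$ precisely if \eqref{eq:factor} holds.
\end{proof}

As in \cite{PS}, a triple $(\tX,\tE,\tA)$ with the equivalent properties in (iii) is said to \emph{represent} the dual companion. Reflexivity of $\calH$ enters only when the construction is repeated, as in \cite[Cor.~4.5]{PS}.

\begin{crllr}[Duality]
Let $\calH$ be reflexive and let $E\in L(\calX,\calH)$ be injective with dense range. The dual companion of $(\Xd,\Ed,\Ad)$ consists of $E(\calX)$, its inclusion into $\calH$ and the operator $Ex\mapsto\calA x$. It is represented by $(\calX,E,\calA)$.
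\end{crllr}
\begin{proof}
By Theorem~\ref{thm:main}(i)--(iii), the construction applies to $(\Xd,\Ed,\Ad)$ with $\calH$ and $\calP$ exchanged. The role of $G$ is then played by $(\Ed(\Ad)^{-1})'=G'=E\calA^{-1}$. Now use Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:rep}(iii).
\end{proof}

\section{Applications}\label{sec:applications}
The elliptic and parabolic examples of \cite{PS} rest on the identity in Proposition~\ref{prop:rep}(i) and need no change. We revisit the two semigroup examples, whose proofs become shorter when $G$ is computed directly.

\subsection{Abstract Cauchy problems}\label{subsec:cauchy}
Let $T>0$ and let $A$ generate a $C_0$-semigroup $(\TT(t))_{t\ge0}$ on a Hilbert space $X$. The Hilbert space adjoint $A^*$ then generates the $C_0$-semigroup $(\TT^*(t))_{t\ge0}$. We set $\calP=\calH=L^2(0,T;X)\times X$ and identify this space with its dual.

\smallskip
\noindent\textbf{Solution spaces.} Let $E_2(0,T;A)$ be the space of all $x\in C([0,T];X)$ for which there is $g\in L^2(0,T;X)$ with
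\begin{equation}\label{eq:weak}
\tfrac{\mathrm d}{\mathrm dt}\langle x,v\rangle_X=\langle x,A^*v\rangle_X+\langle g,v\rangle_X\qquad\text{for all }v\in D(A^*)
\end{equation}
in the sense of distributions on $(0,T)$. Since $D(A^*)$ is dense, $g$ is unique. We denote it by $x'-A_{-1}x$ and use the norm $\|x\|_{C([0,T];X)}+\|g\|_{L^2(0,T;X)}$. This is the space of \cite[Sec.~5.3]{PS}, where \eqref{eq:weak} is written as an equation in the dual $X_{-1}$ of $D(A^*)$.

Like \cite{PS}, we take well-posedness from Ball's theorem \cite{Ball}: for $\xi\in X$ and $g\in L^1(0,T;X)$, there is exactly one $x\in C([0,T];X)$ with $x(0)=\xi$ such that the functions $\langle x,v\rangle_X$, $v\in D(A^*)$, are absolutely continuous and satisfy \eqref{eq:weak} almost everywhere, namely
\begin{equation}\label{eq:forward}
x(t)=\TT(t)\xi+\int_0^t\TT(t-s)g(s)\dd s .
\end{equation}
A continuous function with an integrable distributional derivative is absolutely continuous, so the two readings of \eqref{eq:weak} agree. Hence,
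\[
\calA:E_2(0,T;A)\to\calP',\qquad\calA x\coloneqq(x'-A_{-1}x,\,x(0)),
\]
is bijective. By \eqref{eq:forward}, the norm of $x$ is equivalent to $\|\calA x\|_{\calP'}$. Thus, $E_2(0,T;A)$ is complete and $\calA$ is an isomorphism.

The backward space $E_2(0,T;-A^*)$ consists of all $\lambda$ with $q\coloneqq\lambda(T-\cdot)\in E_2(0,T;A^*)$. It carries the norm of $q$, and $-\lambda'-(A^*)_{-1}\lambda$ is the time reversal of $q'-(A^*)_{-1}q$. Applying the previous paragraph to $A^*$ shows that
\[
\tA:E_2(0,T;-A^*)\to\calH',\qquad\tA\lambda\coloneqq(-\lambda'-(A^*)_{-1}\lambda,\,\lambda(T)),
\]
is an isomorphism and that $\lambda=\tA^{-1}(\eta,\eta_T)$ is given by
\begin{equation}\label{eq:backward}
\lambda(s)=\TT^*(T-s)\eta_T+\int_s^T\TT^*(t-s)\eta(t)\dd t .
\end{equation}

\smallskip
\noindent\textbf{Dual companion and optimality system.} Define $Ex\coloneqq(x,x(T))\in\calH$ on the forward space and $\tE\lambda\coloneqq(\lambda,\lambda(0))\in\calP$ on the backward space. Both maps are bounded and injective. The next result is \cite[Thm.~5.12]{PS}. We obtain it by computing the adjoint of the variation of constants formula, a calculation familiar from linear-quadratic control, cf.\ \cite{LT}.

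\begin{thrm}\label{thm:cauchy}
The maps $E$ and $\tE$ have dense range, and $(E_2(0,T;-A^*),\tE,\tA)$ represents the dual companion of $(E_2(0,T;A),E,\calA)$.
\end{thrm}
\begin{proof}
Let $(g,\xi)\in\calP'$ and $(\eta,\eta_T)\in\calH'$, and define $x$ by \eqref{eq:forward} and $\lambda$ by \eqref{eq:backward}. On $0\le s\le t\le T$, the function $\langle\eta(t),\TT(t-s)g(s)\rangle_X$ is measurable by strong continuity and dominated by a multiple of $\|\eta(t)\|_X\|g(s)\|_X$. Fubini's theorem therefore gives
\begin{align*}
\int_0^T\langle\eta,x\rangle_X\dd t+\langle\eta_T,x(T)\rangle_X
&=\int_0^T\Big\langle g(s),\TT^*(T-s)\eta_T+\int_s^T\TT^*(t-s)\eta(t)\dd t\Big\rangle_X\dd s\\
&\qquad+\Big\langle\xi,\TT^*(T)\eta_T+\int_0^T\TT^*(t)\eta(t)\dd t\Big\rangle_X\\
&=\int_0^T\langle g,\lambda\rangle_X\dd s+\langle\xi,\lambda(0)\rangle_X .
\end{align*}
This says that $G(\eta,\eta_T)=(\lambda,\lambda(0))$, i.e., $G=\tE\tA^{-1}$. Proposition~\ref{prop:rep}(ii) and (iii) yield the density of the range of $E$ and the representation. The range of $\tE$ is $\Xd$, which is dense by Theorem~\ref{thm:main}(iii).
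\end{proof}

\begin{crllr}
Let $U$ be a Hilbert space, $B\in L(U,X)$, $x_0\in X$ and $x_d\in L^2(0,T;X)$, and let $\varphi:X\to\R$ be convex and Fr\'echet differentiable. Consider \eqref{eq:OCP} with $\calX=E_2(0,T;A)$, $\calU=L^2(0,T;U)$, $\calB u=(Bu,0)$, $b=(0,x_0)$ and $J(x)=\frac12\|x-x_d\|_{L^2(0,T;X)}^2+\varphi(x(T))$. Then \eqref{eq:optsys} holds if and only if $p=(\lambda,\lambda(0))$ with $\lambda\in E_2(0,T;-A^*)$ and
\[
\left\{
\begin{aligned}
(x^*)'-A_{-1}x^*&=Bu^*,&x^*(0)&=x_0,\\
-\lambda'-(A^*)_{-1}\lambda&=x_d-x^*,&\lambda(T)&=-\nabla\varphi(x^*(T)),\\
u^*&=\prox_{\theta/\alpha}\big(\tfrac1\alpha B^*\lambda\big).
\end{aligned}\right.
\]
\end{crllr}
\begin{proof}
We have $\calB'(\lambda,\lambda_0)=B^*\lambda$ and $J=f\circ E$ with $f(h,h_T)=\frac12\|h-x_d\|_{L^2(0,T;X)}^2+\varphi(h_T)$. Insert the representation from Theorem~\ref{thm:cauchy} into \eqref{eq:balanced}.
\end{proof}

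\subsection{Accumulated-state observation}
We keep the notation of Subsection~\ref{subsec:cauchy} and replace $E$ by the bounded injection
\[
E_V\coloneqq\diag(V,I)E,\qquad (Vx)(t)\coloneqq\int_0^tx(s)\dd s .
\]
With $r_\lambda\coloneqq\lambda'+(A^*)_{-1}\lambda$, define
\[
\tX_V\coloneqq\big\{\lambda\in E_2(0,T;-A^*):r_\lambda\in H^1(0,T;X),\ r_\lambda(T)=0\big\},\qquad\tA_V\lambda\coloneqq(r_\lambda',\lambda(T)),
\]
and equip $\tX_V$ with the norm $\|\tE\lambda\|_\calP+\|\tA_V\lambda\|_{\calH'}$. The following result holds for every generator $A$ on $X$. For the skew-adjoint wave operator, it is \cite[Prop.~5.16]{PS}.

\begin{prpstn}
The map $E_V$ has dense range, and $(\tX_V,\tE|_{\tX_V},\tA_V)$ represents the dual companion of $(E_2(0,T;A),E_V,\calA)$.
\end{prpstn}
\begin{proof}
The adjoint of $V$ on $L^2(0,T;X)$ is $(V^*\eta)(s)=\int_s^T\eta(t)\dd t$. Hence, $-r_\lambda=V^*\eta$ holds if and only if $\lambda\in\tX_V$ and $r_\lambda'=\eta$. In other words, $\tA_V:\tX_V\to\calH'$ is bijective with inverse $\tA^{-1}\diag(V^*,I)$. Using $(E\calA^{-1})'=\tE\tA^{-1}$, we obtain
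\[
(E_V\calA^{-1})'=\tE\tA^{-1}\diag(V^*,I)=\tE\tA_V^{-1}.
\]
As this operator is bounded, the norm of $\lambda\in\tX_V$ is equivalent to $\|\tA_V\lambda\|_{\calH'}$. Thus, $\tX_V$ is complete, $\tA_V$ is an isomorphism, and Proposition~\ref{prop:rep}(ii) and (iii) apply.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For an isomorphism $\calA:\calX\to\calP'$ with reflexive $\calP$ and a continuous dense embedding $E$ of $\calX$ into a Banach space, the dual companion is the range of $(E\calA^{-1})'$. This description proves the regularity theorem of Preuster and Schaller without the theory of closed operators. It also identifies the dual companion in their two semigroup examples without approximating mild solutions by classical ones.

\begin{thebibliography}{99}
\bibitem{Ball} J.~M. Ball. Strongly continuous semigroups, weak solutions, and the variation of constants formula. \emph{Proc. Amer. Math. Soc.}, 63:370--373, 1977.
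\bibitem{CS} C.~Clason and A.~Schiela. Optimal control of elliptic equations with positive measures. arXiv:1702.07528, 2017.
\bibitem{ET} I.~Ekeland and R.~Temam. \emph{Convex Analysis and Variational Problems}. SIAM, 1999.
\bibitem{FW} P.~A. Fillmore and J.~P. Williams. On operator ranges. \emph{Adv. Math.}, 7:254--281, 1971.
\bibitem{HPUU} M.~Hinze, R.~Pinnau, M.~Ulbrich, and S.~Ulbrich. \emph{Optimization with PDE Constraints}. Springer, 2009.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{LT} I.~Lasiecka and R.~Triggiani. \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories}. Cambridge University Press, 2000.
\bibitem{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~I. Springer, 1972.
\bibitem{PS} T.~Preuster and M.~Schaller. Dual companions and improved regularity of Lagrange multipliers in optimal control. arXiv preprint, October 2026.
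\bibitem{Schiela} A.~Schiela. A concise proof for existence and uniqueness of solutions of linear parabolic PDEs in the context of optimal control. \emph{Systems Control Lett.}, 62(10):895--901, 2013.
\bibitem{Troeltzsch} F.~Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}. American Mathematical Society, 2010.
\end{thebibliography}

\end{document}
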